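# An infinite-order stochastic counterpart of the heavy-ball method and a second-order barrier for four-wise independent noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many kinetic Langevin samplers are Polyak's heavy-ball recurrence with additive noise, and this structure is known to limit their speed. We ask whether it also limits their accuracy. We show that it does not limit the order. We construct a stationary sequence of standard Gaussian vectors, any three of which are independent, whose law depends only on the step size $h$, the friction and the dimension. When the unmodified BAOAB scheme is driven by this sequence, its bias in total variation is $\mathcal O(h^p)$ for every $p$. The potential must be smooth but need not be convex. The sampler uses one gradient per step, has no target-dependent acceptance test, and converges geometrically, uniformly in $h$. We also prove that the order cannot exceed two if any four of the vectors are independent.

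## 1 Introduction

An unadjusted Langevin sampler converges to a perturbation of the target $\mu\propto e^{-U}$. The order of this perturbation in the step size determines how the cost grows with the required accuracy. The standard splitting schemes have order two (Leimkuhler and Matthews, 2013; Leimkuhler, Matthews and Stoltz, 2016). Higher orders are usually obtained by improving the deterministic part of the scheme, using more gradients or higher derivatives of $U$.

Momentum methods suggest another approach. After the velocity is eliminated, OBABO and BAOAB become the heavy-ball method of Polyak (1964) with two different noises (Bou-Rabee, 2026). Sharma (2026) finds this structure in many other samplers. The same paper rules out uniform acceleration of such samplers for a broad class of correlated, possibly non-Gaussian noises. It also shows that correlation can improve accuracy: a two-term moving average makes Nesterov's recurrence a second-order sampler.

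**Contributions.** These results lead to the following question. Suppose that the heavy-ball recurrence is kept unchanged, and that the noise must be chosen without knowledge of $U$. How small can the bias be made? The recurrence is a damped Störmer–Verlet method, whose $h^2$ error depends on $U$, so one might expect a finite order barrier. There is none.

- We construct a single family of noise laws for which the bias is $\mathcal O(h^p)$ for every $p$ and every potential satisfying Assumption 2.1 (Theorem 2). The bound holds in weighted total variation, so observables need only be measurable.
- The resulting sampler converges from every initial state, at a rate per unit time that is independent of $h$ (Theorem 1). For a fixed target it reaches total variation error $\varepsilon$ with $\varepsilon^{-o(1)}$ gradients. The iterates need no thinning, weighting or postprocessing.
- Our driving vectors are standard Gaussian and any three are independent. The number three is optimal: if their joint moments up to order four are those of independent Gaussians, the order is at most two (Theorem 3).

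Earlier work is discussed next to the statements to which it relates.

**Notation and overview.** We put $F=-\nabla U$ and $z=(x,v)$, and identify measures with their densities. The standard Gaussian density on $\mathbb R^d$ is $g$, and $\pi f=\int f\,dv$ is the position marginal. We fix an integer $\ell\ge1$ and write
$$\|\nu\|=\int(1+|z|^2)^\ell\,|\nu|(dz)$$
for signed measures on $\mathbb R^{2d}$, and likewise on $\mathbb R^d$. The Schwartz space is denoted by $\mathcal S$.

Section 2 identifies the error of the recurrence to all orders. Section 3 constructs the noise and states the main results. Section 4 proves the barrier. The remaining proofs are in Appendix A.

## 2 Heavy-ball samplers and their error at equilibrium

### 2.1 The recurrence

Fix $\gamma>0$. For $0<h\le1$, put $\eta=e^{-\gamma h}$, $\sigma=(1-\eta^2)^{1/2}$ and $\alpha=h^2(1+\eta)/2$. We consider
$$X_{n+1}=X_n+\eta(X_n-X_{n-1})+\alpha F(X_n)+\tfrac{h\sigma}{2}(\xi_{n+1}+\xi_n).\tag{2.1}$$
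This is the position recurrence of the following scheme for $Z_n=(X_n,V_n)$:
$$W_n=V_n+hF(X_n),\qquad V_{n+1}=\eta W_n+\sigma\xi_{n+1},\qquad X_{n+1}=X_n+\tfrac h2(W_n+V_{n+1}).\tag{2.2}$$
For independent standard Gaussian $\xi_n$, it is BAOAB with consecutive half steps of the force merged.

The proofs use only $\eta=1-\gamma h+\mathcal O(h^2)$. They therefore cover any heavy-ball parameters with this property and $\alpha=h^2+\mathcal O(h^3)$, after $h$ is replaced by $\{2\alpha/(1+\eta)\}^{1/2}$. This includes the BBK and Langevin impulse parameters listed by Sharma (2026).

**Assumption 2.1.** The potential $U\in C^\infty(\mathbb R^d)$ is nonnegative and has bounded Hessian. It and each of its derivatives grow at most polynomially. There are $m>0$ and $b\ge0$ such that $x\cdot\nabla U(x)\ge m|x|^2-b$.

In particular, $\mu\in\mathcal S$.

### 2.2 The force step that would preserve the target

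With independent Gaussian noise, one step acts on densities by $P=P_AP_OP_AP_B$. Here
$$P_Bf(x,v)=f(x,v+h\nabla U(x)),\qquad P_Af(x,v)=f(x-hv/2,v),$$
and $P_O$ corresponds to $v\mapsto\eta v+\sigma\xi$.

Formally, $P_B=\exp(h\nabla U\cdot\nabla_v)$. The scheme would be exact if the exponent were
$$U(x+\tfrac h2\nabla_v)-U(x-\tfrac h2\nabla_v).$$
The missing factor is the formal series
$$\exp\Big\{\sum_{l\ge1}\frac{h^{2l+1}}{4^l(2l+1)!}J_l\Big\},\qquad J_l=\sum_{i_1,\dots,i_{2l+1}}\partial_{i_1}\!\cdots\partial_{i_{2l+1}}U(x)\;\partial_{v_{i_1}}\!\cdots\partial_{v_{i_{2l+1}}}.\tag{2.3}$$
The next lemma makes this precise.

**Lemma 2.1.** *Let Assumption 2.1 hold and let $q\ge1$. Let $M$ be the Taylor polynomial of degree $q$ in $h$ of (2.3), and put*
$$\rho=\sum_{l=0}^q\frac{(h/2)^l}{l!}(\nabla_x\cdot\nabla_v)^l\{\mu(x)g(v)\}.$$
*Then $\pi\rho=\mu$ and $PM\rho=\rho+\mathcal O(h^{q+1})$ in $\mathcal S$.*

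The exponent in (2.3) has the form of the quantum correction in Moyal (1949), with an imaginary Planck constant. It vanishes for quadratic $U$, in agreement with the exactness of BAOAB on Gaussians (Leimkuhler and Matthews, 2013). An overdamped analogue of its first term appears in the bias expansion of Ye et al. (2026).

The operators $J_l$ are generated by three simpler families. With $H_i=\nabla\partial_iU\cdot\nabla_v$,
$$J_l=\sum_{i_1,\dots,i_{2l}}\partial_{v_{i_1}}\!\cdots\partial_{v_{i_{2l}}}\big[\partial_{x_{i_1}},[\dots,[\partial_{x_{i_{2l-1}}},H_{i_{2l}}]\dots]\big].\tag{2.4}$$

## 3 An infinite-order stochastic counterpart of the heavy-ball method

The idea is to let the noise supply the factor (2.3). Multiplying the Gaussian density by $-\xi_{n,i}/\sigma$ applies $\partial_{v_i}+\frac h2\partial_{x_i}$ to the law at step $n$. First and second differences of this operation in $n$ produce $\partial_{x_i}$ and $H_i$. By (2.4), the missing factor is therefore a series in such operations, with coefficients that do not involve $U$. We spread the operations over a block of steps, so that the change of density is small and the new density is positive.

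The block length and its duration are
$$N=\lceil h^{-2/3}\rceil,\qquad\tau=Nh.$$
Thus $h^{1/3}\le\tau\le2h^{1/3}$ and $N\le8\tau^{-2}$.

**Step 1: coefficients.** Take noncommuting letters $a_{i,k}$, with $1\le i\le d$ and $k\ge0$. A word $w=a_{i_r,k_r}\cdots a_{i_1,k_1}$ has length $r$ and weight $|w|=\sum_j(k_j+1)$. We use formal series in these words. A family of series is called *bounded* if the coefficient of each fixed word is bounded.

On linear series, define $S$ by $Sa_{i,k}=a_{i,k+1}$. Let $\Sigma$ be the algebra homomorphism with $\Sigma a_{i,k}=a_{i,k}+a_{i,k+1}/N$. Then
$$\Sigma^na_{i,k}=\sum_{l\ge0}\beta_l(n)\,a_{i,k+l},\qquad\beta_l(n)=\binom nlN^{-l}.\tag{3.1}$$
The map $\Sigma^n$ never lowers weights, and it preserves boundedness uniformly in $n\le N$. Define
$$\mathsf x_i=\Big(1+\frac S{2N}\Big)^{-1}\{N(1-\eta)-\eta S\}a_{i,0},\qquad\mathsf v_i=a_{i,0}-\frac{\mathsf x_i}{2N},$$
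$$\mathsf j_l=\sum_{i_1,\dots,i_{2l}}\mathsf v_{i_1}\cdots\mathsf v_{i_{2l}}\big[\mathsf x_{i_1},[\dots,[\mathsf x_{i_{2l-1}},S\mathsf x_{i_{2l}}]\dots]\big],$$
$$\mathsf m=\exp\Big\{\frac1N\sum_{l\ge1}\frac{(h/\tau^3)^{2l}}{4^l(2l+1)!}\,\mathsf j_l\Big\},\qquad\mathsf r_n=(\Sigma^{n-1}\mathsf m)\cdots(\Sigma\mathsf m)\,\mathsf m,\qquad\mathsf r_0=1.$$
Write $\mathsf r_N=1+\sum_wR_ww$. Only words of length at least four occur in this sum.

The series $\mathsf r_n$ are bounded uniformly in $h$ and $n\le N$. Indeed, each coefficient of $\Sigma^n\mathsf m-1$ is $\mathcal O(1/N)$. A word of length $r$ arises from $j\le r$ such factors, and these can be selected in at most $N^j$ ways.

**Step 2: window averages.** For an integer $K\ge1$, divide $\{1,\dots,N\}$ into the windows
$$I_j=\{n:(j-1)N/K<n\le jN/K\},\qquad1\le j\le K.$$
For $0\le k<K$, let $c_{j,k}$ be the function of least Euclidean norm supported in $I_j$ such that
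$$\sum_nc_{j,k}(n)\beta_l(n)=\mathbf 1_{\{l=k\}},\qquad0\le l<K.\tag{3.2}$$
As $N\to\infty$, the matrix $N^{-1}\sum_{n\in I_j}\beta_l(n)\beta_{l'}(n)$ tends to the invertible Gram matrix of the functions $t^l/l!$ on $[(j-1)/K,j/K]$. Hence $c_{j,k}$ exists for large $N$, and $|c_{j,k}|\le C_K/N$. Put
$$\zeta_{j,k}=-\frac\tau\sigma\sum_nc_{j,k}(n)\,\xi_n\in\mathbb R^d,$$
with components $\zeta_{j,k}^i$.

Since $N\sigma^2$ is of order $\tau$, we can choose an increasing sequence $A_K\ge K$, depending only on $d$ and $\gamma$, with the following property. Whenever $A_K\le\tau^{-1/6}$, the functions $c_{j,k}$ exist and
$$K\sum_{|w|\le K}|R_w|\le A_K,\qquad\Big(1+\sum_n|c_{j,k}(n)|\Big)^K\le A_K,\qquad\operatorname{Var}(\zeta_{j,k}^i)\le A_K\tau.\tag{3.3}$$
The variance refers to independent standard Gaussian $\xi_n$. Let $K=K(h)$ be the largest integer with $A_K\le\tau^{-1/6}$. Then $K(h)\to\infty$ as $h\to0$.

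**Step 3: the noise.** Let $\operatorname{cl}$ be the projection of $\mathbb R$ onto $[-\tau^{1/3},\tau^{1/3}]$, and set
$$\Phi(\xi_1,\dots,\xi_N)=\sum_{|w|\le K}R_w\prod_{j=1}^r\operatorname{cl}\big(\zeta_{j,k_j}^{i_j}\big),\qquad w=a_{i_r,k_r}\cdots a_{i_1,k_1}.\tag{3.4}$$
If no $K$ qualifies, set $\Phi=0$. Since $r\ge4$, (3.3) gives
$$|\Phi|\le\min\{1,\tau^{7/6}\}.\tag{3.5}$$
A *block* is a random element of $(\mathbb R^d)^N$ with density $1+\Phi$ relative to the standard Gaussian law.

Each product in (3.4) is an odd function of each of the first four windows separately. Hence $1+\Phi$ integrates to one. Any three indices miss one of these four windows, and integrating over that window removes $\Phi$. So any three vectors of a block are independent standard Gaussians.

Finally, choose $n_0$ uniformly in $\{0,\dots,N-1\}$. Given $n_0$, let $(\xi_{n_0+kN+1},\dots,\xi_{n_0+(k+1)N})$, $k\in\mathbb Z$, be independent blocks. The sequence $(\xi_n)$ is stationary, and any three of its terms are independent standard Gaussians. Its law depends only on $h,\gamma,d$.

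To illustrate the construction, consider the terms of (3.4) of weight at most seven. Without clipping, and with their limiting coefficients as $h\to0$, they add up to
$$\tfrac1{24}\big\{(\zeta_{4,0}\cdot\zeta_{2,1})(\zeta_{3,0}\cdot\zeta_{1,2})-(\zeta_{4,0}\cdot\zeta_{1,1})(\zeta_{3,0}\cdot\zeta_{2,2})\big\}.$$
The two products correspond to the two orders in the commutator defining $J_1$.

In the rest of this section, (2.2) is driven by this noise and starts from a deterministic state $z$.

**Theorem 1.** *Under Assumption 2.1, there are $h_0,\lambda,C>0$ and probability measures $\mu_h$ on $\mathbb R^d$ such that*
$$\|\operatorname{Law}(X_n)-\mu_h\|\le Ce^{-\lambda nh}(1+|z|^2)^\ell$$
*for all $0<h\le h_0$, $n\ge0$ and $z\in\mathbb R^{2d}$.*

Suppose that $Z_0\sim\nu$ and that $(\xi_1,\dots,\xi_N)$ is one independent block. Let $Q\nu$ be the law of $Z_N$, let $Q_j\nu$ be the law of $X_j$, and put $\bar Q=N^{-1}\sum_{j=0}^{N-1}Q_j$. We extend these maps linearly to signed measures. Theorem 1 follows from the next lemma.

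**Lemma 3.1.** *Under Assumption 2.1, there are $h_0,\lambda,C>0$ such that the following holds for $h\le h_0$. Every signed measure $\nu$ of total mass zero satisfies $\|Q^k\nu\|\le Ce^{-\lambda k\tau}\|\nu\|$. Moreover, $Q$ has an invariant probability measure $\Pi_h$ with $\|\Pi_h\|\le C$.*

For independent noise, convergence bounds uniform in $h$ are due to Leimkuhler, Matthews and Stoltz (2016) and Durmus et al. (2021). Our main result concerns the limit $\mu_h$.

**Theorem 2.** *Under Assumption 2.1, for every $p\ge1$ there is $C_p<\infty$ such that*
$$\|\mu_h-\mu\|\le C_ph^p,\qquad0<h\le h_0.$$
*The same noise serves for all $U$, $p$ and $\ell$. The constants depend on $U$ only through the bounds in Assumption 2.1.*

The proof combines Lemma 3.1 with the following estimate.

**Lemma 3.2.** *Under Assumption 2.1, for every $p\ge1$ there is $q$ such that the function $\rho$ of Lemma 2.1 satisfies*
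$$\|Q\rho-\rho\|+\|\bar Q\rho-\mu\|=\mathcal O(h^p).$$

Take $h$ to be a small multiple of $\varepsilon^{1/p}$ in Theorems 1 and 2. Total variation error $\varepsilon$ is then reached with
$$\mathcal O\big(\varepsilon^{-1/p}\log(1/\varepsilon)\big)$$
gradient evaluations, for any $p$. Blocks can be generated in advance by rejection from independent Gaussians. By (3.5), the acceptance probability can be taken to be $1/(1+\tau)$, and no evaluation of $U$ is needed.

We compare Theorem 2 with other ways of reducing bias. Correlated noise raises the overdamped Euler scheme to order two (Leimkuhler, Matthews and Tretyakov, 2014; Vilmart, 2015), and gives the same order for Nesterov's recurrence (Sharma, 2026, Theorem 2). Fourth-order behaviour of BAOAB-type schemes has been found in singular limits of the thermostat (Leimkuhler and Matthews, 2013; Leimkuhler and Sachs, 2022), whereas here $\gamma$ is fixed. Scott et al. (2025) obtain order three with two gradients per step. Abdulle, Vilmart and Zygalakis (2014, 2015) obtain any prescribed order by modifying the drift or using a higher-order deterministic integrator. Alfonsi and Bally (2021) do so with signed combinations over random grids. Methods such as that of Chen et al. (2026) have polylogarithmic cost in $1/\varepsilon$, but use a rejection step that depends on the target. We know of no earlier result giving order above two for (2.1) at fixed friction on general smooth targets.

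Some ingredients of the construction are classical. New directions are generated by commutators with the drift, as in Hörmander (1967). Derivatives are represented by Gaussian polynomial weights, as in the weak approximations of Takahashi and Yamada (2016). Choosing the law of the driving path independently of the vector fields is the principle behind cubature on Wiener space (Lyons and Victoir, 2004). Lemma 2.1 and (2.4) make it possible to apply these ideas to the error of a fixed recurrence.

**Remark 3.1.** Theorem 2 concerns the limit $h\to0$ for a fixed target. We do not track the dependence on $d$ or on the condition number, and we make no claim about efficiency at practical step sizes. The proof uses that the force step leaves the position unchanged. This fails for Nesterov's recurrence, and we do not know whether Theorem 2 holds for it.

## 4 A second-order barrier for four-wise independent noise

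We now show that the fourth moments of the driving vectors must be changed. It suffices to take $d=1$, since the argument applies to one coordinate of a product potential. Consider
$$U_{s,\omega}(x)=1+\tfrac12x^2+s\sin(\omega x),\qquad|s|\le s_0,\quad|\omega|\le1,$$
where $s_0\le1/2$ is a small constant depending on $\gamma$. These potentials are strongly convex, and Theorem 2 holds uniformly over them. Denote their Gibbs measures by $\mu^{s,\omega}$.

**Theorem 3.** *For each $h$, let $(\xi_n)_{n\in\mathbb Z}$ be a stationary sequence whose joint moments up to order four agree with those of independent standard Gaussians. Let $X^{s,\omega}$ be the stationary solution of (2.1) for $U_{s,\omega}$. There is no $p>2$ such that, for every polynomial $\varphi$,*
$$\sup_{s,\omega}\big|\mathbb E\varphi(X_0^{s,\omega})-\mu^{s,\omega}(\varphi)\big|=\mathcal O(h^p).\tag{4.1}$$

*Proof.* We begin with the linear recurrence. Define
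$$\chi_0=0,\qquad\chi_1=\alpha,\qquad\chi_{n+1}=(1+\eta-\alpha)\chi_n-\eta\chi_{n-1}.$$
The characteristic roots are $1+h\lambda_\pm+o(h)$, where $\lambda_\pm^2+\gamma\lambda_\pm+1=0$. For small $h$, we therefore have $|\chi_n|\le Che^{-cnh}$, and summing the recurrence gives $\sum_n\chi_n=1$.

Also, $\chi_n/h\to y(t)$ as $nh\to t$, where $y''+\gamma y'+y=0$, $y(0)=0$ and $y'(0)=1$. Consequently,
$$h^{-2}\sum_n\chi_n^3\longrightarrow\int_0^\infty y(t)^3\,dt=\frac2{3(2\gamma^2+1)}>0.\tag{4.2}$$

Let $X^0$ be the stationary solution for $s=0$, and put $\Gamma_n=\mathbb E[X_0^0X_{-n}^0]$. Substitution in (2.2) shows that the stationary variances of $X_n^0$ and $V_n$ are one, and that their covariance is $h/2$. Hence $\Gamma_0=1$ and $\Gamma_1=1-\alpha/2$.

For $n\ge1$, $\Gamma_n$ obeys the same recurrence as $\chi_n$. Thus $\Gamma_n=t_n-\chi_n/2$, where $t_n=\sum_{k\ge n}\chi_k$. Summing the identity
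$$\tfrac13(t_n^3-t_{n+1}^3)=\chi_n\Gamma_n^2+\tfrac1{12}\chi_n^3$$
gives
$$\sum_n\chi_n\Gamma_n^2=\frac13-\frac1{12}\sum_n\chi_n^3.\tag{4.3}$$

The stationary solution of the nonlinear recurrence is given by
$$X_n^{s,\omega}=X_n^0-s\omega\sum_{k\ge1}\chi_k\cos(\omega X_{n-k}^{s,\omega}).$$
Choose $s_0$ so that $s_0\sum_k|\chi_k|\le1/2$ for small $h$. This is then a contractive fixed-point equation for the bounded sequence $X^{s,\omega}-X^0$. Repeated differentiation shows that each derivative of $X_0^{s,\omega}$ in $s$ is bounded, uniformly in $h,s,\omega$ and the noise.

Suppose that (4.1) holds with $p>2$. Its case $s=0$ bounds all moments of $X_0^0$ uniformly in $h$. Therefore
$$b_h(s,\omega)=\mathbb E(X_0^{s,\omega})^3-\mu^{s,\omega}(x^3)$$
has uniformly bounded derivatives of each order in $s$. Moreover, with $G$ standard Gaussian,
$$\partial_sb_h(0,\omega)=\mathbb E[G^3\sin(\omega G)]-3\omega\sum_n\chi_n\mathbb E\big[(X_0^0)^2\cos(\omega X_{-n}^0)\big].$$
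This function has uniformly bounded derivatives of each order in $\omega$. Two applications of the Landau–Kolmogorov interpolation inequality now give
$$\partial_\omega^3\partial_sb_h(0,0)=\mathcal O(h^{p'})\qquad\text{for every }p'<p.$$

On the other hand, this derivative involves only fourth moments of the noise. Wick's formula and (4.3) give
$$\partial_\omega^3\partial_sb_h(0,0)=-15+9\sum_n\chi_n(1+2\Gamma_n^2)=-\frac32\sum_n\chi_n^3.$$
By (4.2), this is of exact order $h^2$, which is a contradiction. $\square$

## References

- Abdulle, A., Vilmart, G. and Zygalakis, K. C. (2014). High order numerical approximation of the invariant measure of ergodic SDEs. *SIAM J. Numer. Anal.* 52.
- Abdulle, A., Vilmart, G. and Zygalakis, K. C. (2015). Long time accuracy of Lie–Trotter splitting methods for Langevin dynamics. *SIAM J. Numer. Anal.* 53.
- Alfonsi, A. and Bally, V. (2021). A generic construction for high order approximation schemes of semigroups using random grids. *Numer. Math.* 148.
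- Bou-Rabee, N. (2026). Provable non-acceleration of standard Strang splittings of kinetic Langevin dynamics. arXiv:2608.25279.
- Chen, F., Chewi, S., Rakhlin, A. and Zhang, M. S. (2026). Exact simulation of diffusions and improved algorithms for log-concave sampling. arXiv:2608.05022.
- Durmus, A., Enfroy, A., Moulines, É. and Stoltz, G. (2021). Uniform minorization condition and convergence bounds for discretizations of kinetic Langevin dynamics. arXiv:2107.14542.
- Hairer, M. and Mattingly, J. C. (2011). Yet another look at Harris' ergodic theorem for Markov chains. *Seminar on Stochastic Analysis, Random Fields and Applications VI*.
- Hörmander, L. (1967). Hypoelliptic second order differential equations. *Acta Math.* 119.
- Leimkuhler, B. and Matthews, C. (2013). Rational construction of stochastic numerical methods for molecular sampling. *Appl. Math. Res. Express*.
- Leimkuhler, B., Matthews, C. and Stoltz, G. (2016). The computation of averages from equilibrium and nonequilibrium Langevin molecular dynamics. *IMA J. Numer. Anal.* 36.
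- Leimkuhler, B., Matthews, C. and Tretyakov, M. V. (2014). On the long-time integration of stochastic gradient systems. *Proc. R. Soc. A* 470.
- Leimkuhler, B. and Sachs, M. (2022). Efficient numerical algorithms for the generalized Langevin equation. *SIAM J. Sci. Comput.* 44.
- Lyons, T. and Victoir, N. (2004). Cubature on Wiener space. *Proc. R. Soc. A* 460.
- Mattingly, J. C., Stuart, A. M. and Higham, D. J. (2002). Ergodicity for SDEs and approximations: locally Lipschitz vector fields and degenerate noise. *Stochastic Process. Appl.* 101.
- Moyal, J. E. (1949). Quantum mechanics as a statistical theory. *Proc. Cambridge Philos. Soc.* 45.
- Polyak, B. T. (1964). Some methods of speeding up the convergence of iteration methods. *USSR Comput. Math. Math. Phys.* 4.
- Scott, M., O'Kane, D., Jelinčič, A. and Foster, J. (2025). Underdamped Langevin MCMC with third order convergence. arXiv:2508.16485.
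- Sharma, A. (2026). Stochastic counterpart of Nesterov's method for sampling and provable non-acceleration of samplers with heavy-ball structure. arXiv:2611.26575.
- Takahashi, A. and Yamada, T. (2016). A weak approximation with asymptotic expansion and multidimensional Malliavin weights. *Ann. Appl. Probab.* 26.
- Vilmart, G. (2015). Postprocessed integrators for the high order integration of ergodic SDEs. *SIAM J. Sci. Comput.* 37.
- Ye, X., Wang, Y., Lin, G. and Kong, C. X. (2026). Nonconvex stochastic gradient sampling at second order accuracy via noise correction. arXiv:2612.02923.

## Appendix A Proofs of Sections 2 and 3

A family of Schwartz functions is $\mathcal O(h^j)$ if it is bounded in $\mathcal S$ after division by $h^j$. A family of operators is $\mathcal O(h^j)$ if it maps bounded families of functions to $\mathcal O(h^j)$ families. We use the same convention for powers of $\tau$. These estimates are uniform in all step indices between $0$ and $N$. Their constants may depend on $U,d,\gamma,\ell$ and $q$, but not on $K(h)$.

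### A.1 Proof of Lemma 2.1

We first record some basic estimates.

**Lemma A.1.** *We have $P=I+\mathcal O(h)$, and $P^n=\mathcal O(1)$ uniformly for $nh\le2$. With independent Gaussian noise,*
$$\mathbb E_z(1+|Z_n|^2)^j\le C_j(1+|z|^2)^j,\qquad nh\le2,\quad j\ge1.\tag{A.1}$$

*Proof.* Each of the three substeps increases $(1+|z|^2)^j$ in expectation by a factor of at most $1+C_jh$. This uses the linear growth of $F$, the centring of the noise and $\sigma^2=\mathcal O(h)$. Iteration gives (A.1).

For $k\ge1$, choose an integer $b_k$ such that the derivatives of $U$ up to order $k+1$ are bounded by $C(1+|x|^2)^{b_k}$. The norms
$$\|f\|_{(k)}=\sum_{|a|\le k}\int(1+|z|^2)^{k+b_k(k-|a|)}|\partial^af|\,dz$$
define the topology of $\mathcal S$. For each $P_*\in\{P_A,P_O,P_B\}$, the chain rule gives
$$\partial^aP_*f=P_*\partial^af+h\sum_{|a'|\le|a|}e_{aa'}(x)P_*\partial^{a'}f.$$
The coefficients with $|a'|=|a|$ are bounded because $\nabla^2U$ is bounded. The others are bounded by $C(1+|x|^2)^{b_k}$. Hence $\|P_*f\|_{(k)}\le(1+C_kh)\|f\|_{(k)}$, which proves the bound on $P^n$.

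Finally, each $P_*$ is a semigroup evaluated at a time $\mathcal O(h)$. Its generator is continuous on $\mathcal S$, and the preceding bound also holds at intermediate times. Thus $P_*=I+\mathcal O(h)$. $\square$

The last argument also justifies Taylor expansions of $P_B$ and $P_A^{\pm1}$ to any order.

*Proof of Lemma 2.1.* Velocity derivatives integrate to zero, so $\pi\rho=\mu$. Write $\rho_+=\rho$, and define $\rho_-$ by replacing $h$ with $-h$. For $k\in\mathbb R^d$,
$$\mu(x-hk/2)=\exp\{U(x+hk/2)-U(x-hk/2)\}\,\mu(x+hk/2).$$
The Taylor coefficients in $h$ are polynomials in $k$. Since $\nabla_v$ commutes with functions of $x$, we may substitute $k=\nabla_v$ in these coefficients and apply them to $g$. This gives
$$P_BM\rho_+=\rho_-+\mathcal O(h^{q+1}).$$

Next, compare Taylor coefficients in
$$g(v\pm hk/2)=\exp\{\mp hv\cdot k/2-h^2|k|^2/8\}\,g(v),$$
substitute $k=\nabla_x$, and apply the result to $\mu$. With $\bar\mu=\sum_{l\le q}(-h^2\Delta/8)^l\mu/l!$, we obtain
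$$\rho_\pm=P_A^{\pm1}(\bar\mu g)+\mathcal O(h^{q+1}).$$
Since $P_O(\bar\mu g)=\bar\mu g$, it follows that $P_AP_OP_A\rho_-=\rho_++\mathcal O(h^{q+1})$. Combining this with the identity for $P_BM\rho_+$ proves the lemma. $\square$

### A.2 Proof of Lemma 3.2

Fix $q$, and take $h$ small enough that $K(h)\ge q$.

**Recording the intermediate positions.** To treat $Q$ and $\bar Q$ together, we work with pairs $(f,f')\in\mathcal S(\mathbb R^{2d})\times\mathcal S(\mathbb R^d)$. Define
$$\mathbf P(f,f')=(Pf,\;f'+h\pi f),\qquad\mathbf M(f,f')=(Mf,f').$$
By Lemma A.1, $\mathbf P=I+h\mathbf G$ with $\mathbf G=\mathcal O(1)$, and $\mathbf P^n=\mathcal O(1)$.

Put $u_n=(\rho,nh\mu)$. Lemma 2.1 and the identity $\pi M=\pi$ give
$$\mathbf P\mathbf Mu_n=u_{n+1}+\mathcal O(h^{q+1}).\tag{A.2}$$

We also need the operators
$$\mathbf X_i(f,f')=(\partial_{x_i}f,0),\qquad\mathbf V_i(f,f')=(\partial_{v_i}f,0),\qquad\mathbf D_i=\mathbf V_i+\tfrac h2\mathbf X_i,$$
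$$\mathbf H_i(f,f')=(H_if,-\pi\partial_{x_i}f),\qquad\mathbf J_l(f,f')=(J_lf,0).$$
Identity (2.4) holds for these operators as well. Indeed, none of them depends on $f'$, and the leftmost factor $\mathbf V_{i_1}$ sets the second component to zero.

Differentiating $P_B$ gives $\partial_{x_i}P=P(\partial_{x_i}+hH_i)$. Translating $V_n$ by a vector $e$ translates $Z_{n+1}$ by $(\frac h2(1+\eta)e,\eta e)$, so
$$P\partial_{v_i}=\{\eta\partial_{v_i}+\tfrac h2(1+\eta)\partial_{x_i}\}P.$$
Since $\pi H_i=\pi\partial_{v_i}=0$, these identities extend to
$$\mathbf X_i\mathbf P=\mathbf P(\mathbf X_i+h\mathbf H_i),\qquad\mathbf P(\mathbf D_i-\tfrac h2\mathbf X_i)=(\eta\mathbf D_i+\tfrac h2\mathbf X_i)\mathbf P.\tag{A.3}$$

**Expressing the correction through $\mathbf D_i$.** The operator $\mathbf P^-=\sum_{j=0}^q(-h\mathbf G)^j$ is a two-sided inverse of $\mathbf P$ up to $\mathcal O(h^{q+1})$. For an operator $\mathbf W=\mathcal O(1)$, define $\delta\mathbf W=\mathbf P^-[\mathbf W,\mathbf G]$. Then $\delta\mathbf W=\mathcal O(1)$ and
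$$\mathbf W\mathbf P=\mathbf P(\mathbf W+h\delta\mathbf W)+\mathcal O(h^{q+2}).\tag{A.4}$$
Multiplying (A.3) on the left by $\mathbf P^-$, rearranging and dividing by $h$, we find
$$\mathbf H_i=\delta\mathbf X_i+\mathcal O(h^q),\qquad(1+\tfrac h2\delta)\mathbf X_i=\Big(\frac{1-\eta}h-\eta\delta\Big)\mathbf D_i+\mathcal O(h^q).\tag{A.5}$$

For a formal series $\mathsf y$, define an operator $T(\mathsf y)$ by discarding all words of weight greater than $q$ and substituting
$$a_{i,k}\longmapsto\tau^{k+1}\delta^k\mathbf D_i.$$
The substitution turns a word $w$ into an operator of size $\mathcal O(\tau^{|w|})$. Hence bounded series satisfy
$$T(\mathsf y\mathsf y')=T(\mathsf y)T(\mathsf y')+\mathcal O(\tau^{q+1}).\tag{A.6}$$

Under this substitution, $S$ becomes $\tau\delta$ and $S/N$ becomes $h\delta$. Invert $1+h\delta/2$ in (A.5) by a finite Neumann series. Up to errors $\mathcal O(\tau^{q+1})$, we get
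$$T(\mathsf x_i)=\tau^2\mathbf X_i,\qquad T(\mathsf v_i)=\tau\mathbf V_i,\qquad T(S\mathsf x_i)=\tau^3\mathbf H_i,\qquad T(\mathsf j_l)=\tau^{6l+1}\mathbf J_l.$$
Since $N^{-1}(h/\tau^3)^{2l}\tau^{6l+1}=h^{2l+1}$, comparison with (2.3) gives
$$T(\mathsf m)=\mathbf M+\mathcal O(\tau^{q+1}).\tag{A.7}$$

Applying (A.4) to each letter of a word shows that, for bounded $\mathsf y$,
$$T(\mathsf y)\mathbf P=\mathbf PT(\Sigma\mathsf y)+\mathcal O(\tau^{q+1}).\tag{A.8}$$
We iterate this at most $N\le8\tau^{-2}$ times. The powers of $\mathbf P$ and the series $\Sigma^j\mathsf y$ remain bounded, so
$$T(\mathsf y)\mathbf P^n=\mathbf P^nT(\Sigma^n\mathsf y)+\mathcal O(\tau^{q-1}),\qquad n\le N.\tag{A.9}$$

**Collecting the corrections in a block.** We have $\mathsf r_{j+1}=(\Sigma\mathsf r_j)\mathsf m$. Equations (A.2) and (A.6)–(A.8) therefore give
$$\begin{aligned}\mathbf P^jT(\mathsf r_j)u_{N-j}&=\mathbf P^jT(\mathsf r_j)\mathbf PT(\mathsf m)u_{N-j-1}+\mathcal O(\tau^{q+1})\\&=\mathbf P^{j+1}T(\mathsf r_{j+1})u_{N-j-1}+\mathcal O(\tau^{q+1}).\end{aligned}$$
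Summing over $0\le j<N$, we obtain
$$\mathbf P^NT(\mathsf r_N)u_0=(\rho,\tau\mu)+\mathcal O(\tau^{q-1}).\tag{A.10}$$
It remains to show that the density $1+\Phi$ produces the left-hand side.

**Realizing the words by noise.** In the rest of this proof, expectations and $L^2$ norms refer to independent standard Gaussian noise. For $\Psi=\Psi(\xi_1,\dots,\xi_N)$, define the pair of signed measures
$$\Lambda(\Psi)=\int\rho(z)\Big(\mathbb E_z[\Psi\mathbf 1_{\{Z_N\in\cdot\}}],\;h\sum_{n=0}^{N-1}\mathbb E_z[\Psi\mathbf 1_{\{X_n\in\cdot\}}]\Big)\,dz.$$
Then $\Lambda(1)=\mathbf P^Nu_0$ and $\Lambda(1+\Phi)=(Q\rho,\tau\bar Q\rho)$. The norm of a pair will mean the sum of the norms of its components. By Cauchy–Schwarz and (A.1),
$$\|\Lambda(\Psi)\|\le C\|\Psi\|_{L^2}.\tag{A.11}$$

The vector $\xi_n$ enters $Z_n$ through the translation $\sigma(\frac h2\xi_n,\xi_n)$. For $1\le n_1<\dots<n_r\le N$, Gaussian integration by parts in the corresponding steps gives
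$$\Lambda\Big(\prod_{j=1}^r\frac{-\tau\xi_{n_j,i_j}}\sigma\Big)=\mathbf P^{N-n_r}(\tau\mathbf D_{i_r})\mathbf P^{n_r-n_{r-1}}\cdots(\tau\mathbf D_{i_1})\mathbf P^{n_1}u_0.\tag{A.12}$$
In the second component, positions before time $n_r$ contribute zero because they are independent of the centred vector $\xi_{n_r}$. This agrees with the definition of $\mathbf D_{i_r}$.

For $r\le q$, repeated use of (A.9) and (A.6) turns the right-hand side of (A.12) into
$$\mathbf P^NT\big((\Sigma^{n_r}a_{i_r,0})\cdots(\Sigma^{n_1}a_{i_1,0})\big)u_0+\mathcal O(\tau^{q-1}).\tag{A.13}$$

For a word $w$ in (3.4), put $\Psi_w=\prod_j\zeta_{j,k_j}^{i_j}$. Multiply (A.12) by $\prod_jc_{j,k_j}(n_j)$ and sum over $n_j\in I_j$. The order of the windows ensures $n_1<\dots<n_r$. By (3.1) and (3.2),
$$\sum_nc_{j,k}(n)\,\Sigma^na_{i,0}=a_{i,k}+\text{terms of weight greater than }K.$$
The last terms are discarded by $T$, since $K\ge q$. Hence (A.13) and (3.3) imply
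$$\|\Lambda(\Psi_w)-\mathbf P^NT(w)u_0\|\le CA_K\tau^{q-1},\qquad r\le q.\tag{A.14}$$

If $r>q$, then $T(w)=0$. The factors of $\Psi_w$ are independent and have variance at most $A_K\tau\le\tau^{5/6}$. By (A.11),
$$\|\Lambda(\Psi_w)\|\le C\tau^{5r/12}\le C\tau^{q/3},\qquad r>q.\tag{A.15}$$

Finally, we account for clipping. A centred Gaussian variable $\zeta$ of variance at most $\tau^{5/6}\le1$ satisfies
$$\|\zeta-\operatorname{cl}(\zeta)\|_{L^2}\le\exp(-\tau^{-1/6}/4).$$
Replacing the independent factors one at a time and using (3.3), we get
$$\Big\|\Phi-\sum_{|w|\le K}R_w\Psi_w\Big\|_{L^2}\le A_K\exp(-\tau^{-1/6}/4).\tag{A.16}$$

We now sum (A.14) and (A.15) with the coefficients $R_w$, and use (A.10), (A.11) and (A.16). Since $A_K\le\tau^{-1/6}$,
$$\|Q\rho-\rho\|+\tau\|\bar Q\rho-\mu\|\le C\big\{A_K^2\tau^{q-1}+A_K\tau^{q/3}+A_Ke^{-\tau^{-1/6}/4}\big\}\le C\tau^{q/3-1}.$$
As $\tau\le2h^{1/3}$, any $q\ge9p+6$ proves the lemma. $\square$

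### A.3 Proof of Lemma 3.1

Let $k_*=\lceil1/\tau\rceil$ and $n_*=k_*N$. For small $h$, we have $1\le n_*h\le2$. By (3.5), the density of $k_*$ independent blocks relative to Gaussian noise is uniformly $1+\mathcal O(\tau^{1/6})$. It therefore suffices to prove drift and overlap estimates for $n_*$ Gaussian steps and transfer them to $Q^{k_*}$.

**Drift.** We use the Lyapunov function of Mattingly, Stuart and Higham (2002),
$$\mathcal V(x,v)=1+U(x)+\tfrac14|v|^2+\tfrac14|v+\gamma x|^2.$$
It is comparable to $1+|z|^2$, has bounded Hessian, and satisfies
$$\nabla\mathcal V\cdot(v,F-\gamma v)=-\tfrac\gamma2|v|^2-\tfrac\gamma2x\cdot\nabla U\le-c\mathcal V+C.$$
The increment of one step has mean $h(v,F-\gamma v)+\mathcal O(h^2(1+|z|))$. Its random part is a centred Gaussian with covariance $\mathcal O(h)$. Taylor's formula and Young's inequality give, for small $h$,
$$\mathbb E_z\mathcal V^\ell(Z_1)\le(1-c'h)\mathcal V^\ell(z)+Ch.$$
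We iterate this and apply the density bound. There are $\vartheta<1$ and $B>0$, independent of small $h$, such that
$$\int\mathcal V^\ell\,d(Q^{k_*}\delta_z)\le\vartheta\mathcal V^\ell(z)+B.\tag{A.17}$$

**Overlap.** Let $z,\tilde z$ lie in a fixed ball. Introduce the coordinates
$$y=x-hv/2,\qquad u=v+hF(x)/2.$$
This change of variables is uniformly bi-Lipschitz for small $h$. The position update in (2.2) is equivalent to $y_{n+1}=y_n+hu_n$. Any sequence of states satisfying this equation thus solves (2.2) for a unique choice of noise.

Let $Z_n$ start from $z$ with independent Gaussian noise. Choose the cubic polynomial $\psi$ satisfying
$$\psi(0)=\tilde y_0-y_0,\qquad\psi(h)-\psi(0)=h(\tilde u_0-u_0),\qquad\psi(n_*h)=\psi(n_*h+h)=0.$$
Its coefficients are bounded uniformly in $h$. Define $\tilde Z_n$ by
$$\tilde y_n=y_n+\psi(nh),\qquad\tilde u_n=u_n+\{\psi(nh+h)-\psi(nh)\}/h.$$
Then $\tilde Z_0=\tilde z$, $\tilde Z_{n_*}=Z_{n_*}$ and $|\tilde Z_n-Z_n|\le C$. Also, $\tilde V_n-V_n=\psi'(nh)+\mathcal O(h)$. The velocity update shows that $\tilde Z$ is driven by $\xi_n+\theta_n$, with $|\theta_n|\le C\sqrt h$.

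Given the past, $y_n$ and $\tilde y_n$ are fixed. At fixed $y$, the map $v\mapsto u$ has derivative $I+\mathcal O(h^2)$. Hence the Jacobian of $\theta_n$ with respect to $\xi_n$ is $\mathcal O(h^2)$, and $\xi_n\mapsto\xi_n+\theta_n$ is a diffeomorphism.

By change of variables and Gaussian integration by parts, the conditional relative entropy of $\xi_n+\theta_n$ with respect to $g$ is
$$\mathbb E\big[\tfrac12|\theta_n|^2+\operatorname{tr}\nabla\theta_n-\log\det(I+\nabla\theta_n)\,\big|\,\xi_1,\dots,\xi_{n-1}\big]\le Ch.$$
The chain rule and data processing give
$$\mathrm{KL}(P^{n_*}\delta_z\mid P^{n_*}\delta_{\tilde z})\le C.$$
By the Bretagnolle–Huber inequality, these two laws have common mass at least $e^{-C}/2$. The density bound then gives common mass at least some $c_0\in(0,1)$ for $Q^{k_*}\delta_z$ and $Q^{k_*}\delta_{\tilde z}$, uniformly for small $h$.

**Contraction.** We follow Hairer and Mattingly (2011). Put $s=\mathcal V^\ell(z)+\mathcal V^\ell(\tilde z)$, and take $c_0$ corresponding to the region $s\le4B/(1-\vartheta)$. With $b_0=c_0/(2B)$, consider the distance
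$$(2+b_0s)\mathbf 1_{\{z\ne\tilde z\}}.$$
Couple the two transitions under $Q^{k_*}$ maximally. By (A.17), the expected distance is at most $2-c_0+b_0\vartheta s$ inside the region. Outside it, the expected distance is at most $2+b_0(1+\vartheta)s/2$. In both cases this is at most a fixed fraction, smaller than one, of $2+b_0s$.

The associated transport distance is total variation with weight $1+b_0\mathcal V^\ell$, which is equivalent to $\|\cdot\|$. Thus $Q^{k_*}$ is a contraction on signed measures of mass zero. The powers $Q^k$ with $k\le k_*$ are uniformly bounded, by (A.1) and the density bound. This proves the decay estimate.

Among probability measures of finite norm, $Q^{k_*}$ has a unique fixed point $\Pi_h$. By uniqueness it is also invariant for $Q$, and (A.17) bounds its norm. $\square$

### A.4 Proofs of Theorems 1 and 2

Define $\mu_h=\bar Q\Pi_h$. By (A.1) and (3.5), the maps $Q_j$ are uniformly bounded in $\|\cdot\|$.

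*Proof of Theorem 1.* Given $n_0$, let $\nu_{n_0}$ be the law of $Z_{n_0}$. The same estimates give $\|\nu_{n_0}\|\le C(1+|z|^2)^\ell$.

For $n\ge N$, write $n=n_0+kN+j$ with $0\le j<N$. The conditional law of $X_n$ is $Q_jQ^k\nu_{n_0}$, and $k\tau\ge nh-2\tau$. Lemma 3.1 gives
$$\|Q_jQ^k\nu_{n_0}-Q_j\Pi_h\|\le Ce^{-\lambda nh}(1+|z|^2)^\ell.$$
Since $j$ is uniform on $\{0,\dots,N-1\}$, averaging over $n_0$ proves the result. For $n<N$, it follows from the moment bounds. $\square$

*Proof of Theorem 2.* Take $\rho$ from Lemma 3.2, with $p+1$ in place of $p$. Its total mass is one, so $Q^k\rho\to\Pi_h$ by Lemma 3.1. Therefore
$$\|\Pi_h-\rho\|\le\sum_{k\ge0}\|Q^k(Q\rho-\rho)\|\le\frac C\tau\|Q\rho-\rho\|\le C_ph^p.$$
It follows that
$$\|\mu_h-\mu\|\le\|\bar Q(\Pi_h-\rho)\|+\|\bar Q\rho-\mu\|\le C_ph^p$$
for all sufficiently small $h$. Since $\|\mu_h\|\le C$, enlarging $C_p$ extends this to all $h\le h_0$. Throughout, $U$ has entered the constants only through the bounds in Assumption 2.1. $\square$
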